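# When Precedent Suffices: Deriving Interventions in Finite Models with Independent Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery returns a graph, but a decision maker needs the consequences of actions. The usual link is the assumption that actions are interventions. We derive this link in a class of models that assumes no causal order and no correspondence between actions and variables. A finite outcome is a fixed function of independent finite latent sources with arbitrary distributions, and an action reweights one source. We assume that *precedent suffices*: the observational distribution determines the consequence of every action that uses only latent states which already occur.

Suppose also that the possible observational distributions are exactly those that are Markov to a directed acyclic graph. We prove that every such action transforms the conditionals of the essential graph's chain components separately from one another. For binary variables and a fully oriented essential graph, it is an ordinary soft intervention.

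We then classify the models in which precedent suffices and every distribution is possible. They are trees with two kinds of node. Moves by one source give the g-formula. Simultaneous choices by two sources are described by certain perfect graphs, and give inference rules that are not rational functions of the observed probabilities.

**Keywords** causal inference · decision theory · essential graphs · perfect graphs

## 1 Introduction

A decision maker who has learned a causal graph must still say what her actions do to it. Johnston, Ong and Williamson [2023] ask whether the graph is of any use if she cannot. In place of interventions they propose *precedent*: an action changes the distribution of a latent state, but only among values that already occur in the observations. Their Theorem 5.8 obtains one invariant conditional from precedent, a conditional independence and a genericity condition. They suggest that the interventional reading of whole graphs might be derivable in a similar way. We give such a derivation for finite models, and find where it stops.

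An example shows that there is something to prove. An illness has grades 0 to 3, and each patient follows one of three courses. Each doctor refers a patient once the grade reaches her own threshold. Course and threshold are independent, and neither is recorded. The referral letter reports only the grades before and after the last change:

| Course | Threshold 1 | Threshold 2 | Threshold 3 |
|---|---|---|---|
| 0, 1, 3 | 01 | 13 | 13 |
| 0, 1, 2, 3 | 01 | 12 | 23 |
| 0, 2, 3 | 02 | 02 | 23 |

A health authority asks what would happen if every doctor used threshold 2. As we will see, the letters determine the answer whenever some doctors already use it. If all five letters are equally frequent, both latent distributions are $(t,1-2t,t)$ with $t(1-t)=1/5$. The policy then produces the letter 12 with probability $1/\sqrt5$.

Formulas obtained from the do-calculus use only sums, products and quotients of observed probabilities, so none gives this answer. Precedent can therefore support inference that is not a disguised form of the usual kind. One might fear that such rules are common, and that a learned graph says little about them.

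We study *source models*, in which a finite outcome is a fixed function of independent finite latent sources. A model is *identifying* if, whatever the source distributions, the observations determine the consequences of every action with precedent. We prove two main results about identifying models.

1. **Compelled arrows are respected by actions** (Theorem 4.2). Suppose the possible observational distributions are exactly the Markov distributions of a directed acyclic graph. Each conditional of a chain component of its essential graph is then either unchanged by an action, or changed in a way that depends only on that conditional and the action.
2. **Unconstrained models are trees of moves and crossings** (Theorem 5.2). If every observational distribution is possible, the only departure from sequential generation is a *crossing* of two sources, like the table above. Three sources never need to act simultaneously.

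The second result describes what can happen inside a complete chain component in the first. For other chain components we reduce the problem to the component, but do not classify the possibilities within it.

### 1.1 Connections to previous work in causal inference

Markov equivalent graphs share their compelled arrows [Verma and Pearl, 1990, Andersson et al., 1997]. This has a causal meaning once the true system is assumed to be one of those graphs. Görgen and Smith [2018] study equivalence among staged trees. Theirs is the closest precursor we know of Theorem 4.2, but it also starts from sequential generation. Guo et al. [2023] derive independence of the conditionals of a given graph from independences in exchangeable data. We assume neither a tree nor that mechanisms are conditionals.

Janzing and Garrido Mejia [2022] define causal structure by requiring elementary actions to change one conditional. Jørgensen et al. [2025] show that it is circular to read an action as whichever intervention reproduces its consequences. Our conclusion has content beyond that reading, because it restricts how the consequences of a fixed action vary with the observational distribution.

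Our intermediate property, rectangularity, is a form of coarsening at random, and Lemma 3.4 is the usual likelihood argument for it [Gill et al., 1997]. Rectangular game forms, their edge colourings and their decomposition by Gallai's theorem are studied by Gurvich [2009]. The connection between factorising all distributions and perfect graphs is due to Csiszár et al. [1990], and Körner et al. [1992] extend it to several colours. Once rectangularity is established, our proof of Theorem 5.2 is assembled from these ideas. The mathematics of Example 5.4, including the value $\sqrt5$ above, appears in electrical form in Abrams and Kenyon [2017].

### 1.2 Outline

Section 2 gives notation and cited results, and Section 3 defines the models. Section 4 treats a learned graph. Section 5 treats unconstrained observations and examines the assumptions. Longer proofs are in the appendices.

## 2 Technical Prerequisites

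### 2.1 Probability notation

All sets of states and outcomes are finite. We write $\Delta(A)$ for the distributions on $A$ and $\delta_a$ for a point mass. The relation $\nu\ll\mu$ means $\operatorname{supp}\nu\subseteq\operatorname{supp}\mu$. The indicator of a condition is $[\![\cdot]\!]$. A *box* in a product of sets is a product of nonempty subsets. The subscript $-i$ selects all coordinates except $i$.

### 2.2 Directed graphs

Let $\mathcal G$ be a directed acyclic graph (DAG) on $\{1,\dots,m\}$. Let $X=\prod_jX_j$, with every $|X_j|\ge2$. The *Markov model* $\mathcal M(\mathcal G)$ consists of all distributions $\prod_jp(x_j\mid x_{\mathrm{pa}(j)})$, zeros allowed.

Two DAGs are *equivalent* if they have the same adjacencies and v-structures. An edge is *compelled* if it has the same direction in every equivalent DAG, and *reversible* otherwise. The *essential graph* leaves the reversible edges undirected. Its *chain components* are the connected components formed by those edges. We use these standard facts [Andersson et al., 1997, Chickering, 1995].

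- **(G1)** All vertices of a component $K$ have the same set $P_K$ of parents outside $K$. These are exactly their parents along compelled edges. The components can be ordered so that $P_K$ precedes $K$.
- **(G2)** The equivalent DAGs arise by orienting the components independently, without cycles or v-structures inside a component. Any clique of a component can be placed first in it, in any order.
- **(G3)** An edge $c\to b$ with $\mathrm{pa}(b)=\mathrm{pa}(c)\cup\{c\}$ is reversible.

A *row* is a pair $(K,s)$, where $K$ is a component and $s\in X_{P_K}$. The members of $\mathcal M(\mathcal G)$ are the products $\prod_Kp_K(x_K\mid x_{P_K})$. Each row's conditional $p_K(\cdot\mid s)$ ranges freely over $\mathcal M(\mathcal G_K)$, where $\mathcal G_K$ is the induced DAG.

### 2.3 Undirected graphs

A graph $H$ is *perfect* if chromatic number equals clique number in every induced subgraph. Let $\operatorname{STAB}(H)$ be the convex hull of the indicators of its stable sets. Let $\operatorname{QSTAB}(H)$ consist of the nonnegative vectors with sum at most 1 on each clique.

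- **(H1)** $H$ is perfect if and only if $\operatorname{STAB}(H)=\operatorname{QSTAB}(H)$ [Chvátal, 1975]. The complement of a perfect graph is perfect [Lovász, 1972].
- **(H2)** Colour the edges of a complete graph on at least two vertices so that no triangle has three colours. Then the vertices have a partition into at least two parts, with one colour between each pair of parts and at most two colours between parts altogether [Gallai, 1967; see Gyárfás and Simonyi, 2004].
- **(H3)** If a graph on at least two vertices and its complement are both connected, it contains an induced path on four vertices [Seinsche, 1974].

## 3 Decision Models

**Definition 3.1 (Source model).** A source model consists of state sets $E_1,\dots,E_k$, an outcome set $X$ and a surjection $f:\prod_iE_i\to X$. Elements of $\prod_iE_i$ are *profiles*. For $\pi\in\prod_i\Delta(E_i)$, let $\Phi(\pi)$ be the distribution of the outcome when the sources are independent with distributions $\pi_i$. Write $\mathcal M(f)$ for the image of $\Phi$.

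Observations are independent draws from $\Phi(\pi)$, with $\pi$ unknown. An *option* $(i,\nu)$ replaces $\pi_i$ by $\nu$. Its *consequence* is $\Phi(\nu,\pi_{-i})$.

Given a prior on $\pi$, this is a see-do model in the sense of Johnston et al. [2023], with a latent input and a response shared by observations and consequences. All randomness is placed in the sources. For example, an unknown stochastic response from $A$ to $B$ is a source whose states are the functions $A\to B$.

**Definition 3.2 (Precedent and identification).** The option $(i,\nu)$ has *precedent* under $\pi$ if $\nu\ll\pi_i$. The model is *identifying* if, for all $\pi,\rho,i,\nu$,

$$\Phi(\pi)=\Phi(\rho),\quad \nu\ll\pi_i,\quad \nu\ll\rho_i
\quad\Longrightarrow\quad
\Phi(\nu,\pi_{-i})=\Phi(\nu,\rho_{-i}).$$

Equivalently, there is an *inference rule* $R(p,i,\nu)$ that returns the consequence from the observational distribution $p$ whenever the option has precedent. Nothing is assumed about its form. Options affecting several sources are handled by applying it repeatedly.

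**Definition 3.3 (Rectangularity).** A model is *rectangular* if every $f^{-1}(x)$ is a box $\prod_iB^i_x$. Source $i$ *separates* $x$ and $y$ if $B^i_x\cap B^i_y=\emptyset$.

In a rectangular model, distinct outcomes are separated by at least one source, and

$$\Phi(\pi)(x)=\prod_i\pi_i(B^i_x).\tag{1}$$

**Lemma 3.4 (Inference in rectangular models).** A rectangular model is identifying. Let $p=\Phi(\pi)$, let $\mu\in\Delta(E_i)$ maximise $\sum_xp(x)\log\mu(B^i_x)$, and put $a^i_p(x)=\mu(B^i_x)$. For $x\in\operatorname{supp}p$ we have $a^i_p(x)=\pi_i(B^i_x)$, and

$$\Phi(\nu,\pi_{-i})(x)=p(x)\,\frac{\nu(B^i_x)}{a^i_p(x)}.\tag{2}$$

*Proof.* For any $\mu$, (1) gives

$$\sum_{x\in\operatorname{supp}p}p(x)\frac{\mu(B^i_x)}{\pi_i(B^i_x)}
=\Phi(\mu,\pi_{-i})(\operatorname{supp}p)\le1.$$

Since $\log t\le t-1$, with equality only at 1, the maximisers are exactly those $\mu$ for which all these ratios equal 1. Equation (2) now follows from (1). With precedent, the consequence vanishes outside $\operatorname{supp}p$, so it is determined by $p$. □

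**Example 3.5.** Given $\mathcal G$, take one source for each variable $j$ and each value of its parents, with state set $X_j$. Compute the outcome in topological order. This model is rectangular and has $\mathcal M(f)=\mathcal M(\mathcal G)$. Equation (2) is the usual rule for a soft intervention [Pearl, 2009].

## 4 Inferring consequences when a causal model has been learned

We express that the decision maker has learned $\mathcal G$ by the condition $\mathcal M(f)=\mathcal M(\mathcal G)$.

The inclusion $\subseteq$ says that the observed independences are not coincidences. It holds, for example, if $\pi$ has an absolutely continuous prior under which $\Phi(\pi)\in\mathcal M(\mathcal G)$ has positive probability. The polynomial equations expressing those independences must then vanish identically. The inclusion $\supseteq$ is a separate assumption, which says that there are no further constraints to discover.

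### 4.1 Statement of the representation theorem

**Theorem 4.1 (Identification forces rectangularity).** An identifying source model with $\mathcal M(f)=\mathcal M(\mathcal G)$ for some DAG $\mathcal G$ is rectangular.

*Proof.* Identification implies that $f^{-1}(x)$ is a box provided it is connected. We show that $\Phi$, with redundant parameters removed, is a homeomorphism away from a set of codimension two. This forces connectedness. See Appendix A. □

**Theorem 4.2 (Representation along the essential graph).** Let $f$ be an identifying source model with $\mathcal M(f)=\mathcal M(\mathcal G)$. Each row $(K,s)$ has a set of sources, called its *owners*, subsets $D^i_{K,s}\subseteq E_i$, and a rectangular source model

$$f_{K,s}:\prod_{\text{owners }i}D^i_{K,s}\to X_K,
\qquad\mathcal M(f_{K,s})=\mathcal M(\mathcal G_K).$$

These do not depend on $\pi$, and they have the following properties.

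1. **Representation.** If $p=\Phi(\pi)$ gives $s$ positive probability, then $p_K(\cdot\mid s)$ is the distribution produced by $f_{K,s}$ from the distributions $\pi_i(\cdot\mid D^i_{K,s})$.

2. **Autonomy.** Let $q$ be the consequence of an option $(i,\nu)$ with precedent. Then $q(x)=\prod_Kq_K(x_K\mid x_{P_K})$. Whenever $q$ gives $s$ positive probability,
$$q_K(\cdot\mid s)=
\begin{cases}
R_{K,s}\big(p_K(\cdot\mid s),\,i,\,\nu(\cdot\mid D^i_{K,s})\big)&\text{if }i\text{ owns }(K,s),\\
p_K(\cdot\mid s)&\text{otherwise,}
\end{cases}$$
where $R_{K,s}$ is the inference rule of $f_{K,s}$.

3. **Sparsity.** Suppose one source owns $(K,s)$ and $(K',s')$, with $K\ne K'$, and some outcome extends both $s$ and $s'$. Then an arrow joins $K$ and $K'$.

*Proof.* We examine the orders at which probabilities vanish near a point mass. This shows that the indicator of separation by a source is additive in a sense determined by $\mathcal G$. An induction on sinks shows that such functions split over chain components. The local models are read from this splitting. See Appendix B. □

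**Corollary 4.3 (Actions are soft interventions).** In Theorem 4.2, suppose every variable is binary and every edge is compelled. Then every row has exactly one owner. An option $(i,\nu)$ with precedent replaces the rows owned by $i$ with distributions depending only on $\nu$, and leaves all other rows unchanged.

*Proof.* Each local model partitions a product into two boxes. Some source $i$ separates them, so their sides in every other coordinate are full. The outcome therefore depends only on source $i$, which is the only owner as defined in Appendix B.3. Apply part 1 to $(\nu,\pi_{-i})$. □

### 4.2 What has the decision maker learned?

A source may affect many variables, and $f$ need not be presented as a system of structural equations. Even so, the conditionals selected by the compelled arrows behave as separate mechanisms. The effect of an option on one row can be predicted from that row alone, and so transfers between populations that differ in other rows.

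The theorem does not say which rows a particular source owns. If one such row is known, however, part 3 supplies rows that the source cannot change.

The conclusion cannot be extended to reversible edges, since Example 3.5 realises both of their orientations. Nor are there further restrictions on the local models. Choose any rectangular models with images $\mathcal M(\mathcal G_K)$, using different sources for different rows, and evaluate them in component order. The result is rectangular and has image $\mathcal M(\mathcal G)$.

## 5 Inferring consequences when observations are unconstrained

Call a model *saturated* if $\mathcal M(f)=\Delta(X)$. Its assumptions cannot be refuted by observation. The local model of a complete chain component is saturated.

### 5.1 Representation of saturated models

**Definition 5.1 (Crossing tree).** A crossing tree is a rooted tree with leaf set $X$. Each internal node has at least two children and is of one of two kinds.

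- At a *move*, one specified source chooses a child.
- At a *crossing*, the children are the vertices of a perfect graph in which every maximal stable set meets every maximal clique. The graph and its complement are connected. One specified source chooses a maximal stable set, and another chooses a maximal clique. Their unique common vertex is selected.

A state of a source specifies its choice at every node where it takes part. The outcome is the leaf reached from the root.

Two source models are *equivalent* if they agree after renaming states and merging states that give the same outcome against every profile of the other sources.

**Theorem 5.2 (Classification).** A source model is identifying and saturated if and only if it is equivalent to a crossing tree.

*Proof.* By Theorem 4.1 we can colour each pair of outcomes by the source separating it. Saturation forces the colour classes to be perfect and excludes three-coloured triangles. Then (H2) gives the tree. See Appendix C.1 for both directions. □

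**Theorem 5.3 (Rational rules).** For a crossing tree, the right side of (2) is a rational function of strictly positive $p$, for every option, if and only if every node is a move.

*Proof.* See Appendix C.2. □

When every node is a move, $a^i_p(x)$ is the product of the observed branch probabilities at source $i$'s nodes on the path to $x$. Equation (2) is then the g-formula of Robins [1986]. Among identifying saturated source models, the g-formula is therefore the only rational inference rule. Every other rule is computed by the concave maximisation in Lemma 3.4.

### 5.2 Examples of crossings

**Example 5.4 (Paths and thresholds).** Take an acyclic network in which every edge lies on a path from a start vertex to an end vertex. One source chooses such a path. Another chooses a vertex set that contains the end, excludes the start and has no outgoing edge. The outcome is the edge along which the path enters the set. This model is rectangular.

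It is also saturated. For positive $p$, let $a$ be the unit flow maximising $\sum_xp(x)\log a(x)$. This flow is positive and is a mixture of paths. By optimality, $c=p/a$ sums to 1 along every path. So $c$ is the increment of a potential rising from 0 to 1. Thresholding this potential at a uniform random level cuts edge $x$ with probability $c(x)$, and the outcome has distribution $ac=p$.

The referral table is an instance. On a grid, the two choices are a rising and a falling staircase, which can be read as supply and demand curves. If the curves are independent and the edge where they cross is recorded, the consequences of reweighting either curve, with precedent, are identified without an instrument.

**Example 5.5 (A feedback loop).** Work modulo 3. Source 1 chooses an equation $x=a+by$ and source 2 chooses $y=c-dx$, with $b,d\in\{0,1\}$. The outcome is their unique solution. In coordinates $(y,x+y)$, the chosen lines are the maximal stable sets and maximal cliques of the $3\times3$ rook's graph. This is the line graph of a bipartite graph, so it is perfect. The model is a single crossing.

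### 5.3 Are the assumptions needed?

Some assumption on $\mathcal M(f)$ is needed. Partition the profiles of three coins into

$$000,\quad111,\quad01{*},\quad{*}01,\quad1{*}0.$$

This model is rectangular, hence identifying. The three pairs among its last three outcomes are separated by three different sources, which cannot happen in a crossing tree. Compare the processes without causal order of Baumeler and Wolf [2016].

Definition 3.2 includes source distributions without full support. This also matters, as the next example shows.

**Example 5.6.** Take four coins $W,Z,A,B$, the last three having biases $z,\alpha,\beta$. If $W=0$, the outcome records $Z$. If $W=1$, the outcome is $c$, $a$ or $b$ when $(A,B)$ is $11$, $10$ or $01$ respectively. When $(A,B)=00$, it is $a$ if $Z=1$ and $b$ otherwise.

Given $W=1$, the probabilities of $c$ and $a$ are $\alpha\beta$ and $(1-\beta)(\alpha+z-z\alpha)$. For fixed $z$ and $\alpha\beta$, the latter increases strictly from 0 to $1-\alpha\beta$ as $\alpha$ increases. So $\Phi$ maps the distributions with full support bijectively onto the positive distributions. The model is saturated and satisfies Definition 3.2 for full supports, but $f^{-1}(a)$ is not a box.

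With two sources, such as an agent and nature, full supports are enough.

**Theorem 5.7.** A saturated model with two sources is identifying if the condition of Definition 3.2 holds whenever $\pi$ and $\rho$ have full support.

*Proof.* See Appendix C.3. □

## 6 Conclusion

In finite source models whose observational constraints are exactly those of a DAG, the existence of an inference rule for options with precedent makes the conditionals of the essential graph autonomous. Where there are no observational constraints, the alternatives to sequential generation are exactly the crossings.

The assumptions are substantial. Sources are independent, there is no noise with a fixed known distribution, and options on every source must be identified. We have not treated continuous outcomes or approximate constraints, and we have not classified the local models of chain components that are not complete.

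## A Rectangularity from identification

This appendix proves Theorem 4.1. A set of profiles is *connected* if any two members can be joined within it by changing one coordinate at a time.

**Lemma A.1.** In an identifying model, a connected set $f^{-1}(x)$ is a box.

*Proof.* Suppose two profiles with outcome $x$ differ in exactly two coordinates. Hold the others fixed, and label the states so that $f(0,1)=f(1,0)=x$. Let $\mu$ be uniform on $\{0,1\}$. Both $(\delta_0,\mu)$ and $(\mu,\delta_0)$ produce $\frac12(\delta_{f(0,0)}+\delta_x)$.

Setting the first source to 0 has precedent under both. It leaves the first distribution unchanged and turns the second into $\delta_{f(0,0)}$. Hence $f(0,0)=x$, and symmetrically $f(1,1)=x$.

Now suppose $e$ and $(c,e_{-i})$ have outcome $x$. If $e'$ has outcome $x$ and differs from $e$ in one coordinate, then $e'$ and $(c,e_{-i})$ differ in at most two. It follows that $(c,e'_{-i})$ has outcome $x$. By connectedness, any state occurring in a member of $f^{-1}(x)$ can be substituted into every member. □

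It remains to prove connectedness. We use standard properties of semialgebraic sets [Bochnak et al., 1998]. Semialgebraic maps do not increase dimension, and injective ones preserve it. Removing a semialgebraic set of codimension at least two from a connected open subset of $\mathbb R^N$ leaves a connected dense subset.

### A.1 Removing redundant parameters

Map $\mu\in\Delta(E_i)$ to the array $(\Phi(\mu,\delta_{e_{-i}}))_{e_{-i}}$, and let $\Theta_i$ be the image polytope. Then $\Phi$ descends to a map on $\Theta=\prod_i\Theta_i$ that is affine in each coordinate. Interiors below are relative interiors.

The *carrier* of $\theta_i$ is the smallest face containing it. We can represent $\theta_i$ by a distribution giving positive mass to every state in its carrier. Identification therefore implies the following.

> **(I)** If $\Phi(\theta)=\Phi(\eta)$ and $\alpha$ belongs to the carriers of both $\theta_l$ and $\eta_l$, the equality persists when both coordinates are replaced by $\alpha$.

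Apply (I) in turn to each $l\ne i$, and use the definition of $\Theta_i$. This gives a second statement.

> **(II)** If $\Phi(\theta)=\Phi(\eta)$ and $\theta_l,\eta_l$ are interior for every $l\ne i$, then $\theta_i=\eta_i$.

In particular, $\Phi$ is injective on the interior of $\Theta$. Writing $\mathcal M=\mathcal M(\mathcal G)=\Phi(\Theta)$, we obtain $\dim\Theta=\dim\mathcal M=:N$.

### A.2 Injectivity outside codimension two

Among the images of the faces of $\Theta$, let $Z$ be the union of those with dimension at most $N-2$. It is compact and semialgebraic. We claim that $\Phi(\theta)=\Phi(\eta)\notin Z$ implies $\theta=\eta$.

Each of the two points is interior to $\Theta$ or to a facet, so each has at most one boundary coordinate. If both are interior to $\Theta$, use (II). Otherwise assume that $\theta$ is interior to the facet $F\times\Theta_{-i}$.

The carrier of $\eta_i$ contains $F$. This is immediate if $\eta_i$ is interior. If it is not, all other coordinates of $\eta$ are interior, and (II) gives $\eta_i=\theta_i$.

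Suppose $\theta_{-i}\ne\eta_{-i}$. Choose $j\ne i$ with $\theta_j\ne\eta_j$, taking the boundary coordinate of $\eta_{-i}$ if there is one. All coordinates outside $\{i,j\}$ are interior for both points. By (I),

$$\Phi(\theta_j,\alpha_{-j})=\Phi(\eta_j,\alpha_{-j})
\qquad\text{for all }\alpha_{-j}\text{ with }\alpha_i\in F.$$

Since $\Phi$ is affine in coordinate $j$, it is constant along the direction $\eta_j-\theta_j$ throughout this facet. The facet's image has dimension at most $N-2$, contradicting $\Phi(\theta)\notin Z$. Thus $\theta_{-i}=\eta_{-i}$, and (II) proves the claim.

By compactness $\Phi$ is a closed map. It therefore restricts to a homeomorphism from $\Theta\setminus\Phi^{-1}(Z)$ onto $\mathcal M\setminus Z$.

### A.3 Connectedness

Fix $x$, and for $0<t<1$ put $\mathcal M_t=\{p\in\mathcal M:p(x)>t\}$. Conditional probability tables identify the positive members of $\mathcal M$, by a semialgebraic homeomorphism, with an open polytope of dimension $N$. In these coordinates $p(x)$ is a product of positive affine functions, so its logarithm is concave.

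The positive part of $\mathcal M_t$ thus corresponds to a convex open set, and remains connected when $Z$ is removed. What remains is dense in $\mathcal M_t$. Hence $\mathcal M_t\setminus Z$ is connected, and so is its preimage.

That preimage is dense in the open set $\Phi^{-1}(\mathcal M_t)$, because the interior points of $\Theta$ mapping into $Z$ form a set of dimension at most $N-2$. So $\Phi^{-1}(\mathcal M_t)$ is connected. As $t\uparrow1$, its closures are nested compact connected sets with intersection $\Phi^{-1}(\delta_x)$. This fibre is therefore connected.

The fibre is a union of faces of $\Theta$. The profiles lying over each such face form a box inside $f^{-1}(x)$, and these boxes cover $f^{-1}(x)$. If two faces meet, they share a vertex, so their boxes share a profile. Hence $f^{-1}(x)$ is connected, and Lemma A.1 completes the proof. □

## B Representation along the essential graph

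This appendix proves Theorem 4.2. The model is rectangular by Theorem 4.1. Number the variables topologically, and define

$$\operatorname{sep}_l(v,u)=[\![B^l_v\cap B^l_u=\emptyset]\!],\qquad
d(v,u)=\#\{j:u_{\mathrm{pa}(j)}=v_{\mathrm{pa}(j)},\ u_j\ne v_j\}.$$

Maximise $p(u)p(v)$ over $\mathcal M(f)=\mathcal M(\mathcal G)$ in two ways. In (1), each separating source contributes $1/4$ and each other source contributes 1. In the conditional probability tables, each variable counted by $d$ contributes $1/4$ and each other variable contributes 1. Hence

$$\sum_l\operatorname{sep}_l(v,u)=d(v,u).\tag{3}$$

### B.1 Additivity of separation

Fix an outcome $v$. A *continuation from $j$* is a family of maps $\varphi_t:X_{\mathrm{pa}(t)}\to X_t$, for $t>j$, with $\varphi_t(v_{\mathrm{pa}(t)})=v_t$. It extends each $x_{\le j}$ to an outcome $\varphi(x_{\le j})$.

Call $w:X\to\mathbb R$ *additive at $v$* if $w(v)=0$ and, for every $j$ and every continuation from $j$, there are functions $g,h$ with

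$$w(\varphi(x_{\le j}))=g(x_{<j})+h(x_{\mathrm{pa}(j)},x_j).\tag{4}$$

**Lemma B.1.** Each function $\operatorname{sep}_l(v,\cdot)$ is additive at $v$.

*Proof.* Fix a continuation from $j$, with range $U$. Note that $v\in U$. We first find a box of profiles with outcome set $U$ in which no new separations from $v$ appear.

Define $p^\epsilon\in\mathcal M(\mathcal G)$ as follows. For $t\le j$, given parent value $v_{\mathrm{pa}(t)}$, assign probability $\epsilon$ to each value other than $v_t$. Given any other parent value, use the uniform distribution. For $t>j$, use $\varphi_t$. For small $\epsilon$ the support is $U$, and for some $c>0$,

$$1-p^\epsilon(v)=O(\epsilon),\qquad p^\epsilon(u)\ge c\,\epsilon^{d(v,u)}\quad(u\in U).$$

Choose $\pi^\epsilon$ with $\Phi(\pi^\epsilon)=p^\epsilon$. Along some sequence $\epsilon\to0$, the supports of the $\pi^\epsilon_i$ are fixed sets $E'_i$. Then $f(\prod_iE'_i)=U$.

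Fix $u\in U$. If $B^i_u\cap B^i_v\cap E'_i=\emptyset$, then

$$\pi_i^\epsilon(B^i_u)\le1-\pi_i^\epsilon(B^i_v)\le1-p^\epsilon(v)=O(\epsilon).$$

By (1), at most $d(v,u)$ sources have this property. By (3), exactly $d(v,u)$ sources separate $u$ from $v$, and all of these have it. Consequently

$$B^i_u\cap B^i_v\cap E'_i=\emptyset\iff\operatorname{sep}_i(v,u)=1.\tag{5}$$

Now give each source $i\ne l$ the uniform distribution on $E'_i$. Give source $l$ weights proportional to 1 on $E'_l\cap B^l_v$ and to $\tau$ on the rest of $E'_l$. The resulting distribution $q^\tau$ has support $U$ and belongs to $\mathcal M(\mathcal G)$. Thus

$$q^\tau(\varphi(x_{\le j}))=q^\tau(x_{<j})\,q^\tau(x_j\mid x_{\mathrm{pa}(j)}),$$

so $(\log q^\tau\circ\varphi)/\log\tau$ has the form on the right of (4). By (1) and (5), it converges to $\operatorname{sep}_l(v,\varphi(\cdot))$ as $\tau\to0$. Functions of that form make up a finite-dimensional linear space, which contains the limit. □

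### B.2 Additive functions split over components

A *basic function* for $(\mathcal G,v)$ is an indicator

$$[\![x_{P_K}=v_{P_K},\ x_C=y]\!],$$

where $K$ is a component, $C\subseteq K$ is a clique and $y\ne v_C$. Let $L(\mathcal G)$ be their span. Grouping terms by component writes each $w\in L(\mathcal G)$ as

$$w(x)=\sum_K[\![x_{P_K}=v_{P_K}]\!]\,w_K(x_K).\tag{6}$$

Here $w_K$ is a sum of functions of cliques, and $w_K(v_K)=0$. Substitution shows that $w_K(x_K)=w(x_K,v_{-K})$.

**Lemma B.2.** Every function additive at $v$ belongs to $L(\mathcal G)$.

*Proof.* We use induction on the number of variables, the empty case being trivial. Let $b$ be the last variable, $P=\mathrm{pa}(b)$ and $\mathcal G'=\mathcal G-b$.

Deleting $b$ from a DAG equivalent to $\mathcal G$ gives one equivalent to $\mathcal G'$. Conversely, appending $b$ as a sink with parents $P$ to a DAG equivalent to $\mathcal G'$ gives one equivalent to $\mathcal G$. Thus an edge of $\mathcal G'$ is compelled in one graph exactly when it is compelled in the other. No compelled edge leaves $b$. By (G1), each component of $\mathcal G'$ lies in a component of $\mathcal G$ with the same parent set. In particular, $L(\mathcal G')\subseteq L(\mathcal G)$.

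By (4), we can write

$$w(x)=g(x_{-b})+\sum_{s\in X_P}\ \sum_{y\ne v_b}h(s,y)\,[\![x_P=s,\ x_b=y]\!].\tag{7}$$

Substituting $x_b=\varphi_b(x_P)$, for any map with $\varphi_b(v_P)=v_b$, gives a function additive at $v_{-b}$ for $\mathcal G'$. By induction it belongs to $L(\mathcal G')$. The constant map shows that $g\in L(\mathcal G')$.

The indicators in (7) with $s=v_P$ are basic. Indeed, by (G2), $b$ and its parents within its own component form a clique.

Now suppose $s\ne v_P$ and $h(s,y)\ne0$. Let $\varphi_b$ equal $y$ at $s$ and $v_b$ elsewhere. Substituting and subtracting $g$ shows that $[\![x_P=s]\!]\in L(\mathcal G')$. Expand this indicator as in (6). Its term for $K$ vanishes unless $K$ contains every coordinate where $s$ differs from $v_P$. So exactly one component $K$ of $\mathcal G'$ contributes. With $C=P\cap K\ne\emptyset$, we obtain

$$[\![x_P=s]\!]=[\![x_{P_K}=v_{P_K}]\!]\,[\![x_C=s_C]\!].$$

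Every variable has at least two values, so $P=P_K\cup C$ and $s_{P_K}=v_{P_K}$.

The set $C$ is a clique. For $w_K=[\![x_C=s_C]\!]$ has a nonzero mixed difference in every two coordinates of $C$, whereas a sum of clique functions has zero mixed difference in nonadjacent coordinates.

By (G2), orient $K$ with $C$ first, and let $c$ be the last vertex of $C$. Then $P=\mathrm{pa}(c)\cup\{c\}$, so $c\to b$ is reversible by (G3). Hence $C\cup\{b\}$ is a clique in a component of $\mathcal G$ with parent set $P_K$. The indicator $[\![x_P=s,\ x_b=y]\!]$ is therefore basic. Every term of (7) belongs to $L(\mathcal G)$. □

Together, the two lemmas give, for all $l,u,v$,

$$\operatorname{sep}_l(v,u)=\sum_K[\![u_{P_K}=v_{P_K}]\!]\,
\operatorname{sep}_l\big(v,(u_K,v_{-K})\big).\tag{8}$$

### B.3 Construction of the local models

Order the components as in (G1). Let $A$ be the union of an initial segment. For $y\in X_A$, put $B^i_y=\bigcup_{u:u_A=y}B^i_u$. We claim that

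$$\{e:f(e)_A=y\}=\prod_iB^i_y.\tag{9}$$

The inclusion $\subseteq$ is immediate. For the other, suppose $v_A\ne y$, and let $K$ be the first component on which they differ. Some source $l$ separates $v$ from $(y_K,v_{-K})$. The terms of (8) are nonnegative, so $l$ separates $v$ from every $u$ with $u_A=y$. Thus $v$ does not occur in the box, which proves (9).

Fix a row $(K,s)$. Let $A$ be the union of the components before $K$, and let $y\in X_A$ extend $s$. Whenever $p=\Phi(\pi)$ gives $y$ positive probability, the Markov property and (9) give

$$p_K(z\mid s)=\prod_i\frac{\pi_i(B^i_{yz})}{\pi_i(B^i_y)}.\tag{10}$$

Consider distributions with full support. Each factor depends on one source and has supremum 1. Taking the supremum over the other sources shows that each factor, as a function of $\pi_i$, is independent of $y$.

Call $i$ an *owner* if its factor is nonconstant for some $z$. That factor is a ratio of nonproportional linear forms with coefficients in $\{0,1\}$, so it determines its denominator. Hence $D^i_{K,s}:=B^i_y$ is independent of $y$, and then so is every numerator set $D^i_{K,s,z}:=B^i_{yz}$. For a source that is not an owner, $B^i_{yz}=B^i_y$ for every $z$.

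It follows from (9) that the boxes $\prod_{\text{owners}}D^i_{K,s,z}$ partition $\prod_{\text{owners}}D^i_{K,s}$. Define $f_{K,s}$ to equal $z$ on the corresponding box. It is rectangular, and (10) proves part 1.

Every member of $\mathcal M(\mathcal G_K)$ is the conditional at $s$ of some member of $\mathcal M(\mathcal G)$ that gives $s$ positive probability. So it belongs to $\mathcal M(f_{K,s})$. Conversely, take any distributions for the owners on the sets $D^i_{K,s}$, and give the other sources full support. Then $s$ has positive probability, and its conditional belongs to $\mathcal M(\mathcal G_K)$. Thus the two models are equal.

For part 2, $q\in\mathcal M(f)=\mathcal M(\mathcal G)$, and precedent gives $q\ll p$. Apply part 1 to $\pi$ and to $(\nu,\pi_{-i})$. If $i$ is an owner, conditioning on $D^i_{K,s}$ preserves $\nu\ll\pi_i$, so Lemma 3.4 applies to the local model. Otherwise the local distributions are unchanged.

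For part 3, first note that an owner $i$ separates two local outcomes. Choose $z$ with $D^i_{K,s,z}\ne D^i_{K,s}$. Take a local profile with outcome $z$, and move its $i$th coordinate outside $D^i_{K,s,z}$. The outcome changes, and only $i$ can separate the old and new outcomes.

If no arrow joins $K$ and $K'$, we can change the values on $K\cup K'$ without changing $s$ or $s'$. Choose outcomes $u,v$ that extend $s$ and $s'$ and agree outside $K\cup K'$. On each of $K$ and $K'$, let them take two local values separated by the common owner. Two terms of (8) then equal 1, which is impossible. □

## C Saturated models

### C.1 Proof of Theorem 5.2

*Only if.* The case $|X|=1$ is trivial. Otherwise $\Delta(X)$ is the Markov model of a single variable, so Theorem 4.1 gives rectangularity. By (3), each pair of distinct outcomes has exactly one separating source. Use this source as the pair's colour, and let $H_i$ be the graph of colour $i$.

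**No triangle has three colours.** If $x,y,z$ formed one, (1) would give $p(x)p(y)p(z)\le4^{-3}$ for every $p\in\mathcal M(f)$. This excludes the uniform distribution on the triangle.

**States correspond to maximal stable sets.** For $e\in E_i$, put $S(e)=\{x:e\in B^i_x\}$. This set is stable in $H_i$. The outcome of a profile is the unique point of $\bigcap_iS(e_i)$.

Let $S$ be a nonempty stable set of $H_i$. Choose $\pi$ such that $\Phi(\pi)$ has support $S$, and choose $e\in\operatorname{supp}\pi_i$. For $x\in S$, take a supported profile with outcome $x$ and replace its $i$th state by $e$. The new outcome lies in $S$, so source $i$ does not separate it from $x$. Nor does any other source, so it equals $x$. Thus $S\subseteq S(e)$, and every maximal stable set is some $S(e)$.

Next suppose $S(e)\subseteq S(e')$, and take $x\in S(e')$. In a profile containing $e'$ with outcome $x$, replace $e'$ by $e$. The intersection can only shrink and remains nonempty, so $x\in S(e)$. Hence every $S(e)$ is maximal.

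**Each $H_i$ is perfect.** Let $a$ be coordinatewise maximal in $\operatorname{QSTAB}(H_i)$. Each vertex lies in a clique on which $a$ sums to 1. Let $c$ be the average of the indicators of these cliques. Then $c>0$, and the pointwise product $p=ac$ is a distribution.

By saturation $p=a'c'$, where $a'(x)=\pi_i(B^i_x)$ and $c'(x)=\prod_{j\ne i}\pi_j(B^j_x)$ for some $\pi$. The vector $a'$ is a mixture of stable set indicators. The vector $c'$ is a mixture of indicators of the sets $\bigcap_{j\ne i}S(e_j)$, which are cliques of $H_i$. So $\sum a'c\le1$ and $\sum ac'\le1$, and

$$\sum_x\left(\sqrt{a'(x)c(x)}-\sqrt{a(x)c'(x)}\right)^2\le2-2\sum_xp(x)=0.$$

Therefore $a'c=ac'=p=ac$, and $a=a'\in\operatorname{STAB}(H_i)$. This polytope is closed under decreasing coordinates towards zero, so it equals $\operatorname{QSTAB}(H_i)$. Apply (H1).

**Construction of the tree.** Call a colouring *good* if it has no three-coloured triangle, its colour classes are perfect, and any choice of one maximal stable set from each colour class has a common point. Our colouring is good. We show by induction that the model formed by the maximal stable sets of a good colouring is equivalent to a crossing tree.

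Take a partition from (H2) with as few parts as possible. Let $Q_i$ be the graph of colour $i$ on the parts. A maximal stable set of $H_i$ is obtained by choosing a maximal stable set of $Q_i$, and then a maximal stable set of $H_i$ within each chosen part.

Any choice of maximal stable sets of the $Q_i$ has a common part, by goodness. That part is unique because every pair of parts has a colour. The colouring within each part is also good. To see this, extend given maximal stable sets of that part to the whole graph. Their common point must lie in that part.

If there are two parts, joined in colour $i$, make the root a move of source $i$. Otherwise minimality implies that two colours $i,j$ occur and that $Q_i$ and $Q_j$ are both connected, since a disconnected one would give a partition into two parts. They are complementary. The graph $Q_i$ is perfect, being isomorphic to an induced subgraph of $H_i$. Its maximal stable sets meet all its maximal cliques, by the previous paragraph. Make the root a crossing of $i$ and $j$.

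Attach the trees obtained by induction for the parts. The sets $S(e)$ of the resulting tree are exactly the maximal stable sets described above, so the models are equivalent.

*If.* A leaf is reached exactly when, at each node on its path, each participant's choice includes the child leading to it. The model is therefore rectangular, and identifying by Lemma 3.4.

Let $H$ be the graph at a crossing and $p$ a positive distribution on its vertices. Let $a>0$ maximise $\sum_xp(x)\log a(x)$ over $\operatorname{STAB}(H)$. Differentiating towards the indicator of a stable set shows that $c=p/a$ sums to at most 1 on that set. By (H1), applied to the complement, $c$ is a mixture of clique indicators of $H$.

Enlarge the sets in the mixtures for $a$ and $c$ to maximal ones, obtaining $a'\ge a$ and $c'\ge c$. Each maximal stable set meets each maximal clique once, so $\sum a'c'=1=\sum ac$. Hence $a'c'=p$.

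Thus every node can produce any positive distribution on its children. Independent choices at different nodes produce any positive distribution on the leaves. Since $\mathcal M(f)$ is compact, it equals $\Delta(X)$. □

### C.2 Proof of Theorem 5.3

The rule is rational for every option exactly when every $a^i_p(x)$ is rational in $p$. With moves only, the last construction and Lemma 3.4 express $a^i_p(x)$ as a product of conditional probabilities.

Suppose source $i$ takes part in a crossing. By (H3), choosing leaves under suitable children gives an induced path $x_1x_2x_3x_4$ in $H_i$. The function $p\mapsto a^i_p(x_1)$ is bounded. It is continuous where $p(x_1)>0$, by compactness of the source distributions and the uniqueness in Lemma 3.4.

Suppose it were rational on the open simplex. Written in lowest terms, a bounded rational function cannot have a denominator that vanishes identically on a facet. Restricting to facets repeatedly, it would agree with one rational function on a dense open subset of the face spanned by $x_1,\dots,x_4$.

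On the interior of that face, the values $a_t=a^i_p(x_t)$ maximise $\sum_tp_t\log a_t$ subject to

$$a_1+a_2\le1,\qquad a_2+a_3\le1,\qquad a_3+a_4\le1.$$

The outer constraints are always tight. The optimum without the middle constraint is feasible exactly when $p_1p_4\ge p_2p_3$. Otherwise all three constraints are tight. Hence

$$a_1=\begin{cases}p_1/(p_1+p_2)&\text{if }p_1p_4\ge p_2p_3,\\ p_1+p_3&\text{otherwise.}\end{cases}$$

These are different rational functions on two nonempty open sets, a contradiction. □

### C.3 Proof of Theorem 5.7

Assume $|X|\ge2$, and define $\Theta_1,\Theta_2$ as in Appendix A.1. If two interior points have the same image, the hypothesis, applied to options on each source, shows that their other coordinates agree. So $\Phi$ is injective on the interior, and $\dim(\Theta_1\times\Theta_2)=|X|-1$.

Fix $x$. The zero set of $\Phi(\cdot)(x)$ is a union of proper faces. It maps onto $\{p:p(x)=0\}$, which has dimension $|X|-2$. So it contains a facet, say $F\times\Theta_2$.

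Let $\ell$ be a nonzero affine function on $\Theta_1$ vanishing on $F$. For each $\theta_2$, the affine function $\Phi(\cdot,\theta_2)(x)$ is a multiple of $\ell$. The matrix $[\![f(e_1,e_2)=x]\!]$ therefore has rank one, so $f^{-1}(x)$ is a box. Apply Lemma 3.4. □
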